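\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Cons}{Consensus}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
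\allowdisplaybreaks

\begin{document}

\title{Decentralized Proximal Method with Optimal Communication for Every Smoothness Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Communication for Every Smoothness Profile}
\institute{}
\maketitle

\begin{abstract}
We consider strongly convex composite optimization over a time-varying network with condition number $\chi$, in which node $i$ holds an $L_i$-smooth function. Known communication bounds in terms of the average constants $L_g$ and $\mu_g$ contain extra logarithms, and a factor $\log(\max_i L_i/L_g)$ is necessary for some profiles $(L_1,\dots,L_m)$. We determine the complexity of each individual profile. An accelerated proximal method that runs consensus procedures on several time scales needs $O(\sqrt{L_g/\mu_g}\log(1/\eps))$ oracle calls per node and $O(\chi H\log(1/\eps))$ rounds, where $H$ is the root of an explicit scalar equation. For ill-conditioned problems, $\mu_gH^2$ is of the order of the mean of $L_i\log^2(e+L_i/L_g)$. We prove a matching lower bound for span methods. If one node dominates or the network is small, the profile has to be truncated, and the bounds match again.
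\end{abstract}

\section{Introduction}

Many problems in learning, estimation and control ask to minimize an average of functions that are stored on different devices \cite{nedic2020}. In a decentralized system there is no server. A device talks only to its neighbors in a graph, and the graph may change from one round to the next.

The cost of a method is usually expressed through a condition number $\chi$ of the network and a condition number of the objective. The latter may be the local one, $\kappa_l=L_l/\mu_l$, built from the worst constants among the nodes. It may also be the global one, $\kappa_g=L_g/\mu_g$, built from the average constants, which can be far smaller. Rogozin, Novitskii and Gasnikov \cite{source} proposed a proximal method for time-varying networks with $O(\sqrt{\kappa_g}\log(1/\eps))$ oracle calls per node. Their theorem states
\begin{equation}\label{eq:claimed}
	N_{comm}=O\big(\chi\sqrt{\kappa_g}\log(1/\eps)\big).
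\end{equation}
The proof, however, spends $O(\chi\log(1/\eps))$ rounds on each iteration, so it establishes $O(\chi\sqrt{\kappa_g}\log^2(1/\eps))$. We ask how many rounds are really needed under their assumptions, for given local constants.

\medskip\noindent\textbf{Related work}. In terms of $\kappa_l$ the answer is known. It is $\Theta(\sqrt{\chi\kappa_l}\log(1/\eps))$ for static graphs \cite{scaman,kovalev2020} and $\Theta(\chi\sqrt{\kappa_l}\log(1/\eps))$ for time-varying graphs \cite{kovalev2021,lilin}. Ye and Chang \cite{yechang} obtained these rates for composite problems.

For global constants, the methods Mudag and ProxMudag \cite{mudag} need $O(\sqrt{\chi\kappa_g}\log(\kappa_gL_l/L_g)\log(1/\eps))$ rounds on static graphs. A lower bound with the factor $\log(L_l/L_g)$ was announced in \cite{kkry}. Yarmoshik and Klimenko \cite{yk} proved the time-varying version $\Omega(\chi\sqrt{\kappa_g}\log(L_l/L_g)\log(1/\eps))$, so \eqref{eq:claimed} cannot hold in general. They list as open the removal of $\log\kappa_g$ from the upper bound and its extension to time-varying graphs. In \cite{mudag,yk} the global constants are those of the average function. We use averages of local constants, as in \cite{source}; the two agree in the worst case and on the hard instance of \cite{yk}. That instance has a special profile, in which two small sets of nodes carry all the curvature.

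\medskip\noindent\textbf{Our contribution}. Put $\ell_i=1+\max\{0,\ln(L_i/L_g)\}$ and define $H>0$ by
\begin{equation}\label{eq:H}
	\frac1m\sum_{i=1}^mL_i\sinh^2\Big(\frac{\ell_i}{H}\Big)=\mu_g .
\end{equation}
Under the assumptions of \cite{source}, our method needs $O(\sqrt{\kappa_g}\log(1/\eps))$ oracle calls per node and $O(\chi H\log(1/\eps))$ rounds (Theorem~\ref{th:upper}). In particular,
\begin{equation}\label{eq:intro}
	N_{comm}=O\bigg(\chi\Big(\sqrt{\frac{L_{\log}}{\mu_g}}+\log\frac{L_l}{L_g}\Big)\log\frac1\eps\bigg),
	\qquad L_{\log}=\frac1m\sum_{i=1}^mL_i\ell_i^2 .
\end{equation}
This is never of larger order than the worst-case lower bound of \cite{yk}, and it can be smaller by a factor $\log m$. For example, let $L_1=L_2=m/\ln^2m$, let the other $L_i$ equal $1$, and let $\kappa_g\ge\ln^2m$. Then $\log(L_l/L_g)$ is of order $\log m$, but \eqref{eq:intro} reduces to \eqref{eq:claimed}.

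We also prove a lower bound for each profile (Theorem~\ref{th:lower}). It shows that $\chi H$ is the optimal order for span methods when $m\ge\chi^2$ and no node carries more than half of $\sum_iL_i$. In the other cases $H$ is replaced by a truncated version, which is attained as well (Proposition~\ref{prop:flood}).

The method serves stiff nodes less often, with longer consensus procedures that run in the background and do not hold up the other nodes. A round therefore carries up to $3+\log_2\max_i\ell_i=O(\log\log m)$ vectors. Remark~\ref{rem:one} gives a version with one vector per round.

Several ingredients are borrowed. Consensus subroutines and their analysis by inexact oracles come from \cite{jakovetic,chen,source}, and gradient tracking from \cite{diging,quli}, among others. Paying for tracking errors with a Bregman term of the accelerated method follows \cite{lilin}. Holding a gradient fixed over a block of steps is the idea of gradient sliding \cite{lanouyang}, and one proximal center per time scale is used in \cite{zhang}. The lower bound builds on the split chain of \cite{nesterov,arjevani,scaman}, on the rotating star of \cite{kovalev2021}, and on the observation of \cite{kkry,yk} that small sets of nodes can be logarithmically far apart. What we add is the matching of time scales to the numbers $\ell_i$ in the method, and a chain with links of several lengths on a layered network in the lower bound.

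\section{Problem Statement}

The $m$ nodes have to solve
\begin{equation}\label{eq:problem}
	\min_{x\in Q}\ \frac1m\sum_{i=1}^mf_i(x)+g(x).
\end{equation}
The set $Q\subseteq\R^d$ is closed and convex. The function $g$ is proper, closed, convex and finite at some point of $Q$. Node $i$ can evaluate $\nabla f_i$ and the proximal operator of $g$. The solution is denoted by $x^*$. After a translation, the common starting point is $0$. Our upper bounds hold verbatim in a Hilbert space.

\subsection{Notation}

Bold letters denote stacked vectors $\bx=(x_1,\dots,x_m)\in\R^{md}$, and $\norm{\cdot}$ is the Euclidean norm. Let $\cL=\{x_1=\dots=x_m\}$. We write $\bar\bx$ for the orthogonal projection of $\bx$ onto $\cL$ and $\tilde\bx=\bx-\bar\bx$ for the disagreement. Put $\bx^*=(x^*,\dots,x^*)$ and $R_0=\norm{\bx^*}$. The operator $\prox_G^\gamma$ applies
\[
	\prox_g^\gamma(x)=\argmin_{y\in Q}\Big(g(y)+\frac1{2\gamma}\norm{y-x}^2\Big)
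\]
to every component. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise. We often use that $\sinh(ct)\ge c\sinh t$ for $c\ge1$, $t\ge0$.

\subsection{Objective Functions}

\begin{assumption}\label{as:f}
	There are constants $L_i>0$ and $\mu_i\ge0$, with $\sum_i\mu_i>0$, such that for all $i$ and all $x,y$
	\[
		\frac{\mu_i}2\norm{y-x}^2\le f_i(y)-f_i(x)-\ip{\nabla f_i(x),y-x}\le\frac{L_i}2\norm{y-x}^2 .
	\]
\end{assumption}
We number the nodes so that $L_1\ge\dots\ge L_m$ and set
\[
	L_l=L_1,\qquad L_g=\frac1m\sum_iL_i,\qquad \mu_g=\frac1m\sum_i\mu_i,\qquad \kappa_g=\frac{L_g}{\mu_g}.
\]
The constants $L_i$, $\mu_i$ may be used to tune the method. The left side of \eqref{eq:H} decreases from $\infty$ to $0$, so $H$ is well defined. It can be estimated as follows.

\begin{lemma}\label{lem:H}
	Let $\nu=\frac1m\sum_i(L_i/L_g)^2$, so that $\nu\le L_l/L_g$. Then
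	\begin{gather*}
		\sqrt{\kappa_g}\le\sqrt{L_{\log}/\mu_g}\le H\le\max\Big\{\ell_1,\ \tfrac65\sqrt{L_{\log}/\mu_g}\Big\},\\
		H\le2\sqrt{\kappa_g}\,\big(1+\ln(1+\nu)\big).
	\end{gather*}
\end{lemma}
\begin{proof}
	The first line follows from $\ell_i\ge1$, from $\sinh t\ge t$, and from $\sinh t\le6t/5$ on $[0,1]$. For the second, put $\pi_i=L_i/(mL_g)$ and $a=1+\ln(1+\nu)$. Then $\sum_i\pi_ie^{\ell_i}\le e(1+\nu)=e^a$, and Jensen's inequality gives $\sum_i\pi_ie^{\ell_i/a}\le e$. Hence
	\[
		\sum_i\pi_i\sinh^2\frac{\ell_i}{2a\sqrt{\kappa_g}}
		\le\frac1{\kappa_g}\sum_i\pi_i\sinh^2\frac{\ell_i}{2a}
		\le\frac{e}{4\kappa_g}<\frac1{\kappa_g},
	\]
	which means that $H\le2a\sqrt{\kappa_g}$.\qed
\end{proof}

\subsection{Communication Network}

\begin{assumption}\label{as:W}
	Round $t$ has an undirected graph on the $m$ nodes and a mixing matrix $W^t$. There is $\chi\ge1$ such that for all $t$:
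	\begin{enumerate}
		\item $W^t_{ij}=0$ whenever $i\ne j$ are not adjacent in round $t$;
		\item $W^t\one=\one$ and $\one^\top W^t=\one^\top$;
		\item $\norm{W^t-\frac1m\one\one^\top}_2\le1-\chi^{-1}$.
	\end{enumerate}
\end{assumption}
The procedure $\Cons(\bx,T)$ multiplies $\bx$ by $W^t\otimes I$ in $T$ consecutive rounds. Its output $\bx'$ satisfies
\begin{equation}\label{eq:contraction}
	\bar\bx'=\bar\bx,\qquad\norm{\tilde\bx'}\le\lambda\norm{\tilde\bx}
\end{equation}
with $\lambda=e^{-T/\chi}$. We call $\lambda$ the contraction factor.

\section{Inexact Oracle Framework}

We first move the strong convexity into the common term. Let $\phi_i=f_i-\frac{\mu_i}2\norm{\cdot}^2$, which is convex and $L_i$-smooth, and define
\[
	\Phi(\bx)=\sum_i\phi_i(x_i),\qquad
	\Psi(\bx)=\sum_ig(x_i)+\frac{\mu_g}2\norm{\bx}^2 ,
\]
with $\Psi=+\infty$ outside $Q^m$. Optimality of $x^*$ means that $-\overline{\nabla\Phi(\bx^*)}\in\partial\Psi(\bx^*)$.

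The nodes will be partitioned into nonempty groups $S_b$, $b\in\cB$. For each group put
\begin{gather*}
	\Phi_b(\bx)=\sum_{i\in S_b}\phi_i(x_i),\qquad
	\Lambda_b=\frac1m\sum_{i\in S_b}L_i,\qquad M_b=\max_{i\in S_b}L_i,\\
	B_b(\bx,\by)=\Phi_b(\bx)-\Phi_b(\by)-\ip{\nabla\Phi_b(\by),\bx-\by}.
\end{gather*}
The linearization of $\Phi_b$ at any point is an inexact model of $\Phi_b$ on $\cL$. The large constant $M_b$ enters its error only through the disagreement.

\begin{lemma}\label{lem:model}
	For $\bx\in\cL$ and any $\by$,
	\[
		\frac1{2M_b}\norm{\nabla\Phi_b(\bx)-\nabla\Phi_b(\by)}^2\le B_b(\bx,\by)
		\le\Lambda_b\norm{\bx-\bar\by}^2+M_b\norm{\tilde\by}^2 .
	\]
\end{lemma}
\begin{proof}
	The left inequality holds for every convex $M_b$-smooth function \cite[Theorem~2.1.5]{nesterov}. Let $x$ and $\bar y$ be the common components of $\bx$ and $\bar\by$. Then
	\[
		B_b(\bx,\by)\le\sum_{i\in S_b}\frac{L_i}2\norm{x-y_i}^2
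		\le\sum_{i\in S_b}L_i\big(\norm{x-\bar y}^2+\norm{y_i-\bar y}^2\big),
	\]
	and $\norm{\bx-\bar\by}^2=m\norm{x-\bar y}^2$.\qed
\end{proof}

\section{Accelerated Algorithm and Convergence}

The index $b$ of a group is a power of two, called its period. For this group, the iterations $(j-1)b<k\le jb$ form block $j$. Given $h\in(0,1/2]$, set
\begin{gather*}
	\eta=\frac{2h}{\mu_g},\qquad A_k=(1-h)^{-k},\qquad q_b=A_b,\qquad\tau_b=1-\frac1{q_b},\\
	\omega_b=(1-\tau_b)(2-\tau_b),\qquad\sigma_b=36\Lambda_b(q_b-1).
\end{gather*}
Note that $h\le\tau_b\le hb$, $q_b-1=\tau_bq_b$ and $q_b\le e^{2hb}$. The numbers $hA_k$ in block $j$ sum to $\tau_bq_b^j$. Therefore
\begin{equation}\label{eq:z}
	\bz_b^j=\frac{h}{\tau_bq_b^j}\sum_{k=(j-1)b+1}^{jb}A_k\bv^k\qquad(j\ge1)
\end{equation}
is a convex combination of the iterates $\bv^k$ of that block.

\begin{algorithm}[H]
	\caption{Accelerated proximal method with multiscale consensus}
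	\label{alg}
	\begin{algorithmic}[1]
		\REQUIRE groups $S_b$, parameter $h$, integer $T$; $T_b=bT$
		\STATE $\bv^0=0$; for $b\in\cB$: $\bz_b^{-1}=\bz_b^0=\by_b^1=0$, $\bs_b^1=\Cons(\nabla\Phi_b(0),T_b)$
		\FOR{$k=1,\dots,K$}
		\STATE $\bw_b^k=\bs_b^{j}+\sigma_b(\bv^{k-1}-\bz_b^{j-1})$ with $j=\lceil k/b\rceil$, for each $b\in\cB$
		\STATE $\bp^k=\bv^{k-1}-\eta\sum_b\bw_b^k$
		\STATE $\bu^k=\prox_G^{\eta/(1+2h)}\big(\bp^k/(1+2h)\big)$
		\STATE $\bv^k=\Cons(\bu^k,2T)$\label{line:v}
		\ENDFOR
		\STATE \emph{In parallel with the loop, for each $b\in\cB$, during block $j=1,2,\dots$:}
		\STATE \quad$\by_b^{j+1}=\Cons\big((1-\tau_b)\by_b^j+\tau_b\bz_b^{j-1}+\tau_b\omega_b(\bz_b^{j-1}-\bz_b^{j-2}),\,T_b\big)$\label{line:y}
		\STATE \quad$\bs_b^{j+1}=\Cons\big(\bs_b^j+\nabla\Phi_b(\by_b^{j+1})-\nabla\Phi_b(\by_b^j),\,T_b\big)$\label{line:s}
		\ENSURE $\bu^K\in Q^m$
	\end{algorithmic}
\end{algorithm}

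The input of line~\ref{line:y} is known when block $j$ starts. The block lasts $2bT=2T_b$ rounds, so $\bs_b^{j+1}$ is ready when block $j+1$ starts. All nodes take part in all consensus procedures. A node of $S_b$ computes one gradient per block.

The analysis uses only \eqref{eq:contraction}. Let $\lambda$ be the contraction factor in line~\ref{line:v}, and let $\lambda_b$ be that of the procedures of group $b$. In Lemmas~\ref{lem:group}--\ref{lem:rate} we assume that $K$ is a multiple of all periods and that
\begin{gather}
	72\sum_b\Lambda_b(q_b-1)^2\le\mu_g,\label{eq:C1}\\
	\lambda\le\frac15,\qquad\lambda_bq_b\le\frac12,\qquad
	\delta:=\sum_b\frac{\lambda_b^2q_b^2\tau_bhM_b}{\mu_g}\le\frac1{128}.\label{eq:C2}
\end{gather}
Since $q_b-1\ge hq_b$, condition \eqref{eq:C1} implies
\begin{equation}\label{eq:sigma}
	\eta\sum_b\sigma_b(q_b-1)\le h,\qquad\eta\sum_b\sigma_bq_b\le1 .
\end{equation}

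For sequences indexed by iterations and by blocks, respectively, define
\[
	\norm{\ba}_A^2=\sum_{k=1}^KA_k\norm{\ba^k}^2,\qquad
	\norm{\ba}_b^2=\sum_{j=1}^{K/b}q_b^j\norm{\ba^j}^2 .
\]
If a sequence vanishes at nonpositive indices, a delay by one index multiplies these norms by at most $\sqrt2$ and $\sqrt{q_b}$. If $\ba_b$ consists of the block averages of $\ba$, formed as in \eqref{eq:z}, then Jensen's inequality in each block gives
\begin{equation}\label{eq:jensen}
	\tau_b\norm{\ba_b}_b^2\le h\norm{\ba}_A^2 ,
\end{equation}
with equality when $\ba$ is constant on blocks. Finally, put
\begin{gather*}
	e_k=\norm{\bar\bv^k-\bx^*}^2,\qquad X=\sum_{k=1}^KA_ke_k,\qquad
	V=\sum_{k=1}^KA_k\norm{\bar\bv^k-\bar\bv^{k-1}}^2,\\
	Y_b=\sum_{j=1}^{K/b-1}q_b^j\norm{\nabla\Phi_b(\by_b^{j+1})-\nabla\Phi_b(\by_b^j)}^2,\\
	Y=\sum_b\frac{Y_b}{\mu_gM_b},\qquad G_0=\sum_i\frac{\norm{\nabla f_i(0)}^2}{\mu_gL_i}.
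\end{gather*}

We start with the contribution of one group. The positive term in the next bound will pay for all consensus errors.

\begin{lemma}\label{lem:group}
	For every $b\in\cB$,
	\begin{multline*}
		\sum_{k=1}^KA_k\ip{\bw_b^k-\nabla\Phi_b(\bx^*),\bar\bv^k-\bx^*}
		\ge\frac{Y_b}{4hM_b}-\frac{2M_b}h\norm{\tilde\by_b}_b^2\\
		-\frac{\sigma_b}2V-\frac{\sigma_b(q_b-1)}2\Big(X+\frac{R_0^2}h\Big)-\frac{\Lambda_b}{2h}R_0^2 .
	\end{multline*}
\end{lemma}
\begin{proof}
	We omit the index $b$ of $q,\tau,\omega,\sigma,B,\by,\bz,\bs$, and write $J=K/b$ and $j(k)=\lceil k/b\rceil$. By induction, $\bs^j$ and $\nabla\Phi_b(\by^j)$ have the same projection onto $\cL$. Since $\bar\bv^k-\bx^*\in\cL$, the left side equals $I_1/h+\sigma I_2$, where
	\begin{align*}
		I_1&=\sum_{j=1}^J\tau q^j\ip{\nabla\Phi_b(\by^j)-\nabla\Phi_b(\bx^*),\bar\bz^j-\bx^*},\\
		I_2&=\sum_{k=1}^KA_k\ip{\bar\bv^{k-1}-\bar\bz^{j(k)-1},\bar\bv^k-\bx^*}.
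	\end{align*}
	Put $E=\sum_kA_k\norm{\bar\bv^k-\bar\bz^{j(k)-1}}^2$ and $\bd^j=\bar\bz^j-\bar\bz^{j-1}$. By \eqref{eq:jensen}, $\tau\norm{\bd}_b^2\le hE$.

	First we bound $I_1$. Define $\bx^j\in\cL$ by $\bx^0=0$ and $\bx^j=(1-\tau)\bx^{j-1}+\tau\bar\bz^j$. We have $\bx^1-\bar\by^1=\tau\bd^1$ and $\bd^0=0$, and line~\ref{line:y} gives
	\[
		\bx^{j+1}-\bar\by^{j+1}=(1-\tau)(\bx^j-\bar\by^j)+\tau(\bd^{j+1}+\bd^j)-\tau\omega\bd^{j-1}.
	\]
	By the choice of $\omega$, induction yields $\bx^j-\bar\by^j=\tau\bd^j+\tau(2-\tau)\bd^{j-1}$. Hence
	\begin{equation}\label{eq:predict}
		\norm{\bx-\bar\by}_b^2\le\tau^2(1+2\sqrt q)^2\norm{\bd}_b^2\le9q\tau hE .
	\end{equation}
	Now use the identity
	\[
		\ip{\nabla\Phi_b(\by^j)-\nabla\Phi_b(\bx^*),\ba-\by^j}=B(\ba,\bx^*)-B(\by^j,\bx^*)-B(\ba,\by^j)
	\]
	for $\ba=\bx^j,\bx^{j-1},\bx^*$, with the weights $1$, $-(1-\tau)$, $-\tau$. As $B(\bx^*,\by^j)\ge0$, the $j$-th term of $I_1$ is at least
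	\[
		q^j\big[B(\bx^j,\bx^*)-B(\bx^j,\by^j)\big]-q^{j-1}\big[B(\bx^{j-1},\bx^*)-B(\bx^{j-1},\by^j)\big].
	\]
	Sum over $j$ and drop nonnegative terms:
	\[
		I_1\ge-B(0,\bx^*)+\sum_{j=1}^{J-1}q^j\big[B(\bx^j,\by^{j+1})+B(\bx^j,\by^j)\big]-2\sum_{j=1}^Jq^jB(\bx^j,\by^j).
	\]
	By the left inequality of Lemma~\ref{lem:model}, the middle sum is at least $Y_b/(4M_b)$. To the last sum we apply the right inequality and \eqref{eq:predict}. Since $B(0,\bx^*)\le\Lambda_bR_0^2/2$ and $18\Lambda_bq\tau=\sigma/2$,
	\begin{equation}\label{eq:I1}
		I_1\ge\frac{Y_b}{4M_b}-\frac{\sigma h}2E-2M_b\norm{\tilde\by}_b^2-\frac{\Lambda_b}2R_0^2 .
	\end{equation}

	Second, expanding the inner products in $I_2$ into squares gives
	\[
		2I_2=E-V+\sum_{k=1}^KA_ke_{k-1}-\frac\tau h\sum_{j=1}^Jq^j\norm{\bar\bz^{j-1}-\bx^*}^2 .
	\]
	Let $X'=\sum_{k=1}^{K-1}A_ke_k\le X$. The first sum is at least $X'$. By Jensen's inequality in blocks $1,\dots,J-1$, the subtracted term is at most $\tau qR_0^2/h+qX'$. Thus
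	\[
		2I_2\ge E-V-(q-1)(X+R_0^2/h).
	\]
	When this is combined with \eqref{eq:I1}, the terms with $E$ cancel.\qed
\end{proof}

\begin{lemma}\label{lem:consensus}
	We have $\norm{\tilde\bu^k}\le\norm{\tilde\bp^k}$ for all $k$, and
	\[
		\sum_b\frac{4M_b}{\mu_g}\norm{\tilde\by_b}_b^2\le\frac18\norm{\tilde\bp}_A^2,\qquad
		\norm{\tilde\bp}_A^2\le\frac12(Y+G_0).
	\]
\end{lemma}
\begin{proof}
	The map $\bp^k\mapsto\bu^k$ is nonexpansive and sends $\cL$ into $\cL$, so it does not increase the distance to $\cL$. This is the first claim. It follows that $\norm{\tilde\bv}_A\le\norm{\tilde\bp}_A/5$. By \eqref{eq:jensen}, $\norm{\tilde\bz_b}_b\le\sqrt{h/\tau_b}\,\norm{\tilde\bv}_A$.

	Line~\ref{line:y} and the triangle inequality give
	\[
		\norm{\tilde\by_b}_b\le\lambda_b\Big((1-\tau_b)\sqrt{q_b}\,\norm{\tilde\by_b}_b
		+\tau_b\big[(1+\omega_b)q_b+\omega_bq_b^{3/2}\big]\norm{\tilde\bz_b}_b\Big).
	\]
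	Here $(1-\tau_b)\sqrt{q_b}\le1$, and the square bracket is at most $5q_b$ because $\omega_b\le2/q_b$. As $\lambda_b\le1/2$, we get $\norm{\tilde\by_b}_b^2\le100\lambda_b^2q_b^2\tau_bh\norm{\tilde\bv}_A^2$. The sum in the second claim is therefore at most $400\delta\norm{\tilde\bv}_A^2\le16\delta\norm{\tilde\bp}_A^2\le\norm{\tilde\bp}_A^2/8$.

	Put $Y_b'=Y_b+\norm{\nabla\Phi_b(0)}^2$. Line~\ref{line:s} and the initialization give
	\[
		\norm{\tilde\bs_b}_b\le\lambda_b\sqrt{q_b}\Big(\norm{\tilde\bs_b}_b+\sqrt{Y_b'}\Big),
		\quad\text{so}\quad\norm{\tilde\bs_b}_b\le2\lambda_b\sqrt{q_bY_b'}.
	\]
	Next, write
	\[
		\bp^k=\Big(1-\eta\sum_b\sigma_b\Big)\bv^{k-1}+\eta\sum_b\sigma_b\bz_b^{\lceil k/b\rceil-1}-\eta\sum_b\bs_b^{\lceil k/b\rceil}.
	\]
	By \eqref{eq:sigma} the first coefficient lies in $[0,1]$. Using \eqref{eq:jensen}, we obtain
	\[
		\norm{\tilde\bp}_A\le\Big(\sqrt2+\eta\sum_b\sigma_b\sqrt{q_b}\Big)\norm{\tilde\bv}_A
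		+\eta\sum_b\sqrt{\tau_b/h}\,\norm{\tilde\bs_b}_b .
	\]
	Again by \eqref{eq:sigma}, the first term is at most $\norm{\tilde\bp}_A/2$. The Cauchy--Schwarz inequality now gives
	\[
		\norm{\tilde\bp}_A^2\le\Big(\frac8{\mu_g}\sum_b\lambda_b\sqrt{h\tau_bq_bY_b'}\Big)^2
		\le64\delta\sum_b\frac{Y_b'}{\mu_gM_b}\le\frac12(Y+G_0).
	\]
	In the last step we used $\nabla\phi_i(0)=\nabla f_i(0)$.\qed
\end{proof}

\begin{lemma}\label{lem:rate}
	Let $C_0=5\kappa_gR_0^2+G_0$. Then $\norm{\bu^K-\bx^*}^2\le(1-h)^KC_0$.
\end{lemma}
\begin{proof}
	Since $\eta\mu_g=2h$, the point $\bu^k$ minimizes $\Psi(\bu)+\norm{\bu-\bp^k}^2/(2\eta)$. Strong monotonicity of $\partial\Psi$ and the equality $\bar\bu^k=\bar\bv^k$ give
	\[
		\ip{\bp^k-\bu^k+\eta\overline{\nabla\Phi(\bx^*)},\bu^k-\bx^*}\ge2h\norm{\bu^k-\bx^*}^2\ge2he_k .
	\]
	The components in $\cL^\perp$ contribute $\ip{\tilde\bp^k-\tilde\bu^k,\tilde\bu^k}\le\norm{\tilde\bp^k}^2/4$ to the left side. The components in $\cL$ contribute
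	\[
		\frac12\big(e_{k-1}-e_k-\norm{\bar\bv^k-\bar\bv^{k-1}}^2\big)
		-\eta\sum_b\ip{\bw_b^k-\nabla\Phi_b(\bx^*),\bar\bv^k-\bx^*}.
	\]
	Multiply by $A_k$ and sum over $k$. As $A_1\le2$ and $A_{k+1}-A_k\le2hA_k$,
	\[
		\frac{A_Ke_K}2+hX+\frac V2+\eta\sum_{b,k}A_k\ip{\bw_b^k-\nabla\Phi_b(\bx^*),\bar\bv^k-\bx^*}
		\le R_0^2+\frac{\norm{\tilde\bp}_A^2}4 .
	\]
	Insert Lemma~\ref{lem:group}. By \eqref{eq:sigma}, its terms with $X$ and $V$ are absorbed, and
	\[
		\frac{A_Ke_K}2+\frac Y2\le\Big(\frac32+\kappa_g\Big)R_0^2+\frac{\norm{\tilde\bp}_A^2}4
		+\sum_b\frac{4M_b}{\mu_g}\norm{\tilde\by_b}_b^2 .
	\]
	Add the inequality $A_K\norm{\tilde\bu^K}^2/2\le\norm{\tilde\bp}_A^2/2$ and apply Lemma~\ref{lem:consensus}:
	\[
		\frac{A_K}2\norm{\bu^K-\bx^*}^2+\frac Y2\le\frac52\kappa_gR_0^2+\norm{\tilde\bp}_A^2
		\le\frac52\kappa_gR_0^2+\frac{Y+G_0}2 .
	\]
	The terms with $Y$ cancel.\qed
\end{proof}

It remains to choose the groups. Let
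\begin{equation}\label{eq:param}
	h=\frac1{100\sqrt{\kappa_g}},\qquad n=\frac H{\sqrt{\kappa_g}}\ge1,\qquad T=\lceil3\chi n\rceil .
\end{equation}
The period $b_i$ of node $i$ is the least $b\in\{1,2,4,\dots\}$ with $nb\ge\ell_i$, and $S_b=\{i:b_i=b\}$. There are at most $2+\log_2\ell_1$ groups.

\begin{theorem}\label{th:upper}
	Let Assumptions~\ref{as:f} and~\ref{as:W} hold, and let $0<\eps\le C_0/(em)$. With the above parameters, Algorithm~\ref{alg} finds $\bu^K\in Q^m$ with $\norm{\bu^K-\bx^*}^2\le\eps$ using
	\[
		N_{comp}=O\Big(\sqrt{\kappa_g}\,\log\frac{C_0}\eps\Big)
	\]
	gradient and proximal evaluations per node and
	\[
		N_{comm}=O\Big(\chi H\log\frac{C_0}\eps\Big)
	\]
	communication rounds. In each round a node sends at most $3+\log_2\ell_1$ vectors to its neighbors.
\end{theorem}
\begin{proof}
	We check \eqref{eq:C1}. If $b_i=1$, then $q_{b_i}-1\le2h$. If $b_i\ge2$, then $b_i\le2\ell_i/n$, so $2hb_i\le\ell_i/(25H)$. By convexity of the exponential,
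	\[
		q_{b_i}-1\le\frac1{25}\big(e^{\ell_i/H}-1\big)\le\frac2{25}\sinh\frac{\ell_i}H .
	\]
	Together with \eqref{eq:H}, this gives
	\[
		72\sum_b\Lambda_b(q_b-1)^2\le72\Big(4h^2L_g+\frac4{625}\mu_g\Big)\le\mu_g .
	\]

	We check \eqref{eq:C2}. We have $\lambda\le e^{-6}$ and $\lambda_bq_b\le e^{-3nb+2hb}\le e^{-2nb}\le1/2$. For $i\in S_b$ we have $L_i\le L_ge^{\ell_i}\le L_ge^{nb}$. Using $\tau_b\le hb$, we get
	\[
		\delta\le h^2\kappa_g\sum_bb\,e^{-3nb}\le10^{-4}.
	\]

	So Lemma~\ref{lem:rate} applies. The largest period satisfies $b_1\le2\ell_1\le2\ln(em)\le2\ln(C_0/\eps)$. Let $K$ be the least multiple of $b_1$ with $hK\ge\ln(C_0/\eps)$. Then the error is at most $\eps$, and $K\le102\sqrt{\kappa_g}\ln(C_0/\eps)$. Every node makes $K$ proximal steps and computes at most $K+1$ gradients. Including the initialization, the number of rounds is $2KT+b_1T\le3KT\le12\chi nK$.\qed
\end{proof}

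By Lemma~\ref{lem:H}, the theorem implies \eqref{eq:intro}. It also implies \eqref{eq:claimed}, for every $\kappa_g$, whenever the standard deviation of the $L_i$ is $O(L_g)$.

\begin{remark}\label{rem:one}
	Suppose that a round may carry only one vector. Fix $p\in(1,2]$ and assume $\kappa_g\ge\ell_1^{2p}$. Define $H$, $n$ and the periods with $\ell_i^p$ in place of $\ell_i$, and take $T_b=\lceil3\chi(nb^{1/p}+hb)\rceil$. Condition \eqref{eq:C1} is checked as before. Now $M_b\le L_g\exp(nb^{1/p})$ and $\lambda_bq_b\le\exp(-3nb^{1/p})$, so $\delta\le10^{-4}\sum_bbe^{-5\sqrt b}$ and \eqref{eq:C2} holds. Run the procedures one after another. All periods are at most $2\sqrt{\kappa_g}$, so $h|\cB|=O(1)$, and an iteration costs $O(T+\sum_bT_b/b)=O(\chi n/(p-1))$ rounds on average. Bounding $H$ as in Lemma~\ref{lem:H}, we obtain a total of
	\[
		O\bigg(\frac\chi{p-1}\Big(\frac1{m\mu_g}\sum_iL_i\ell_i^{2p}\Big)^{1/2}\log\frac{C_0}\eps\bigg)
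	\]
	single-vector rounds, with the same $N_{comp}$.
\end{remark}

\section{Lower Bound and Optimality}

We use the span model of \cite{scaman,kovalev2021,yk}. The problem is posed in the space of square-summable sequences $(x_s)_{s\ge0}$, with $g=0$ and no constraints. Each node has a memory, which is a subspace and initially equals $\{0\}$. Between rounds, node $i$ may add $\nabla f_i(x)$ to its memory for any $x$ in it, any number of times. In a round, it adds the whole memories of its neighbors. The output of a node belongs to its memory. Thus neither local work nor message size is restricted. Algorithm~\ref{alg} is a method of this type.

For $m\ge\chi\ge2$ define the truncated profile
\begin{gather*}
	L_1^*=\min\Big\{L_1,\sum_{i\ge2}L_i\Big\},\qquad L_i^*=L_i\ \ (i\ge2),\qquad L_g^*=\frac1m\sum_iL_i^*,\\
	\ell_i^*=1+\max\big\{0,\ \ln\min\{L_i^*/L_g^*,\ m/\chi\}\big\}.
\end{gather*}
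Let $H_*$ solve \eqref{eq:H} with $L_i^*,\ell_i^*$ in place of $L_i,\ell_i$. If $L_1^*=L_1$ and $m\ge\chi^2$, then $\ell_i/2\le\ell_i^*\le\ell_i$, so $H/2\le H_*\le H$. The sequences $L_i^*$ and $\ell_i^*$ are nonincreasing. In particular $L_i^*/L_g^*\le m/i$, and
\begin{equation}\label{eq:rank}
	\ell_i^*\le1+\ln\frac m{\max\{i,\chi\}} .
\end{equation}

Let $m\ge\chi\ge13000$ and $D=\lfloor\chi/13000\rfloor$. Let $J$ be the integer with $5D2^J\le m<10D2^J$, and put $n_j=D2^{J-|j|}$. Then $J\ge1$ and $m/20<n_1\le m/10$. A \emph{walk} is a sequence of nodes that in each round either stays in place or crosses an edge of that round.

\begin{lemma}\label{lem:network}
	There is a network on $m$ nodes satisfying Assumption~\ref{as:W}, with disjoint sets of nodes $\cV_{-J},\dots,\cV_J$, called levels, such that $|\cV_0|\ge m/5$, $|\cV_j|=n_j$ for $j\ne0$, and every walk from $\cV_j$ to $\cV_l$ takes at least $D|j-l|$ rounds.
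\end{lemma}
\begin{proof}
	For each $j\ne0$ take a level $\cV_j$ and a relay set $\cR_j$, both of size $n_j$. This uses fewer than $4D2^J\le4m/5$ nodes, and the rest form $\cV_0$. Let $j'$ be the integer next to $j$ in the direction of $0$, and let $\cU_j=\cV_j\cup\cR_j\cup\cV_{j'}$. Then $|\cU_j|\le20n_j$. Split $\cR_j$ into $D$ equal parts, which serve as the hub $\Gamma_j^t$ of round $t$ in cyclic order. Define a weighted Laplacian $Z^t$ and a mixing matrix by
	\[
		\xi^\top Z^t\xi=\sum_{j\ne0}\frac1{|\cU_j|}\sum_{a\in\Gamma_j^t}\sum_{i\in\cU_j}(\xi_a-\xi_i)^2,
		\qquad W^t=I-\frac14Z^t .
	\]
	The edges of round $t$ join each node of $\Gamma_j^t$ to the other nodes of $\cU_j$.

	We verify the spectral condition. Let $c_j$ be the mean of $\xi$ on $\cU_j$, and let $v_j=\sum_{i\in\cU_j}(\xi_i-c_j)^2$. The $j$-th term of $\xi^\top Z^t\xi$ lies between $v_j/(20D)$ and $2v_j$. Every node belongs to at most two sets $\cU_j$, so $0\preceq Z^t\preceq4I$.

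	Let $m_j$ be the mean of $\xi$ on $\cV_j$, and shift $\xi$ by a constant so that $m_0=0$. Since $|\cV_{j'}|\ge n_j$,
	\[
		n_j(m_j-c_j)^2+n_j(m_{j'}-c_j)^2\le v_j .
	\]
	Hence $\alpha_j=\sqrt{n_j}\,|m_j|$ satisfies $\alpha_j\le\alpha_{j'}/\sqrt2+\sqrt{2v_j}$. The triangle inequality gives
	$\sum_j\alpha_j^2\le2(1-2^{-1/2})^{-2}\sum_jv_j\le24\sum_jv_j$.
	Writing $\xi_i=(\xi_i-c_j)+(c_j-m_j)+m_j$, we see that the sum of $\xi_i^2$ over $\cV_j\cup\cR_j$ is at most $9v_j+6\alpha_j^2$. The sum over $\cV_0$ is at most $v_1$. Thus
	\[
		\norm{\xi}^2\le154\sum_jv_j\le3080D\,\xi^\top Z^t\xi .
	\]
	It follows that the eigenvalues of $W^t$ on $\one^\perp$ lie in $[0,1-1/(12320D)]\subseteq[0,1-1/\chi]$.

	Finally, a walk that enters $\cR_j$ in round $t$ arrives in $\Gamma_j^t$. A relay node outside the current hub is adjacent only to that hub, and $D$ consecutive hubs are disjoint. By induction, after any round $t'$ with $t\le t'<t+D$ the walk is in $\Gamma_j^t\cup\dots\cup\Gamma_j^{t'}$. So crossing a relay set takes at least $D$ rounds. A walk from $\cV_j$ to $\cV_l$ has to cross $|j-l|$ of them.\qed
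\end{proof}

\begin{theorem}\label{th:lower}
	Let $m\ge\chi\ge13000$. Let $L_i>0$ and $\mu_i\ge0$ be any constants with $L_i\ge2\mu_i$ and $\mu_g>0$. There are quadratic functions and a network satisfying Assumptions~\ref{as:f} and~\ref{as:W}, with $R_0>0$, such that for every $N$ the output $\bx$ of any span method after $N$ rounds satisfies
	\[
		\norm{\bx-\bx^*}^2\ge\frac15\exp\Big(-\frac C{H_*}\Big(1+\frac N\chi\Big)\Big)R_0^2 ,
	\]
	where $C$ is an absolute constant. In particular, $N_{comm}=\Omega(\chi H_*\log(1/\eps))$ as $\eps\to0$.
\end{theorem}
\begin{proof}
	We use the network of Lemma~\ref{lem:network}, in which we may place the nodes as we like.

	\emph{The functions.} For an integer $\rho\ge1$, consider the pairs of coordinates $\{s,s+\rho\}$, $s\ge0$. Those with $\lfloor s/\rho\rfloor$ even are disjoint and form the matching $(\rho,+)$. Those with $\lfloor s/\rho\rfloor$ odd form the matching $(\rho,-)$. Let $P_\rho^\pm$ be the operator of the quadratic form $\sum(x_s-x_{s+\rho})^2$ over the pairs of $(\rho,\pm)$. Then $0\preceq P_\rho^\pm\preceq2I$. For $\theta>0$ put $x_s^*=e^{-2\theta s}$ and
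	\[
		c_\rho=(P_\rho^++P_\rho^-)x^*+4\sinh^2(\theta\rho)\,x^* .
	\]
	The coordinates $s\ge\rho$ of $c_\rho$ vanish, because $2-e^{2\theta\rho}-e^{-2\theta\rho}=-4\sinh^2(\theta\rho)$.

	Every node holds the term $\frac{\mu_i}2\norm{x}^2$. Some nodes also receive one matching and a weight $0<\beta_i\le L_i/4$. A node with $(\rho,+)$ adds $\frac{\beta_i}2\ip{P_\rho^+x,x}-\beta_i\ip{c_\rho,x}$, and a node with $(\rho,-)$ adds $\frac{\beta_i}2\ip{P_\rho^-x,x}$. Assumption~\ref{as:f} holds since $\mu_i+2\beta_i\le L_i$. The two matchings of length $\rho$ will have the same total weight $a_\rho$. The gradient of the objective at $x^*$ is then $(\mu_g-F(\theta))x^*$, where
	\[
		F(\theta)=\frac4m\sum_\rho a_\rho\sinh^2(\theta\rho).
	\]
	We choose $\theta$ with $F(\theta)=\mu_g$, so that $x^*$ is the solution.

	\emph{Two placements.} Put $\theta_0=35/H_*$ and $t_i=L_i^*\sinh^2(7\ell_i^*/H_*)$. The sequence $t_i$ is nonincreasing, and $\frac1m\sum_it_i\ge49\mu_g$.

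	In the first placement, for $r=1,\dots,n_1$ let $\rho_r$ be the largest power of two with $\rho_r\le J$ and $n_{\rho_r}\ge r$. Node $2r-1$ goes to $\cV_{\rho_r}$ with the matching $(\rho_r,+)$. Node $2r$ goes to $\cV_{-\rho_r}$ with the matching $(\rho_r,-)$. Both get the weight $L_{2r}/4$. No level overflows, because $\rho_r=\rho$ implies $r\le n_\rho$. Maximality of $\rho_r$ gives $D2^J<4^{\rho_r}\max\{r,D\}$. By \eqref{eq:rank}, $\ell_{2r}^*\le1+\ln10+\rho_r\ln4\le5\rho_r$. Therefore
	\[
		F(\theta_0)\ge\frac1m\sum_{r=1}^{n_1}t_{2r}\ge\frac1{2m}\sum_{i=2}^{2n_1+1}t_i\ge\frac1{20m}\sum_{i=2}^mt_i .
	\]

	In the second placement, node $1$ goes to $\cV_J$ with the matching $(J,+)$, and nodes $2,\dots,n_1+1$ go to $\cV_{-1}$ with the matching $(J,-)$. The weights can be chosen so that
	$4a_J=\min\{L_1,\sum_{i=2}^{n_1+1}L_i\}\ge L_1^*/20$.
	Since $\ell_1^*\le1+\ln(10\cdot2^J)\le5J$, we get $F(\theta_0)\ge t_1/(20m)$.

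	For one of the two placements $F(\theta_0)\ge49\mu_g/40$. We take this placement and fill the remaining positions arbitrarily. Then $\theta\le35/H_*$. In both cases each matching lives on a single level, and a matching of length $\rho$ is at least $\rho/2$ levels away from every other matching.

	\emph{Progress of a method.} Suppose that after $N$ rounds, coordinate $s$ is nonzero for some vector in the memory of a node of $\cV_0$. Trace this coordinate back through the steps of the method. We obtain a walk that starts at a node with some matching $(\rho_0,+)$ and carries an index. The index is initially in the support of $c_{\rho_0}$ and finally equals $s$. It changes only when it is replaced by its partner in the matching of the current node.

	Two successive uses of the same matching cancel, so we may assume that successive changes use different matchings. The initial index, together with a possible first use of $(\rho_0,+)$, contributes less than $2\rho_0$. Moreover $\rho_0\le N/D$, because the walk leads from $\cV_{\rho_0}$ to $\cV_0$. Every other change, of size $\rho$, comes at least $D\rho/2$ rounds after the previous change or the start. These changes add at most $2N/D$ in total. Hence $s<4N/D$.

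	So the output of a node of $\cV_0$ vanishes in all coordinates $s\ge4N/D$, and its squared error is at least $e^{-4\theta(1+4N/D)}\norm{x^*}^2$. It remains to use $|\cV_0|\ge m/5$, $\theta\le35/H_*$ and $D\ge\chi/26000$.\qed
\end{proof}

Thus Algorithm~\ref{alg} is optimal when $m\ge\chi^2$ and $L_1\le\sum_{i\ge2}L_i$. In the other cases the lower bound is still the right one, provided that nodes may forward many vectors in a round, as the span model allows.

\begin{proposition}\label{prop:flood}
	Let Assumptions~\ref{as:f} and~\ref{as:W} hold, with $m\ge\chi\ge2$ and $L_g^*\ge\mu_g$. If message size is not restricted, the bounds on $N_{comp}$ and $N_{comm}$ in Theorem~\ref{th:upper} can be attained with $H_*$ in place of $H$.
\end{proposition}
\begin{proof}
	We first bound the time needed to flood a message. Let $S$ and $S'$ be the sets of informed nodes before and after round $t$. The vector $W^t\one_S$ is supported on $S'$, and its entries sum to $|S|$. By the Cauchy--Schwarz inequality and Assumption~\ref{as:W},
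	\[
		\frac{|S|^2}{|S'|}\le\norm{W^t\one_S}^2\le\frac{|S|^2}m+(1-\chi^{-1})^2\Big(|S|-\frac{|S|^2}m\Big).
	\]
	So each round multiplies $(m-|S|)/|S|$ by at most $(1-\chi^{-1})^2$. In particular, $S$ gains a node in each round until it is full. After at most $\chi$ rounds we have $|S|\ge\chi$. After $\lceil\chi\ln(m/\chi)\rceil$ more rounds, at most $\chi$ nodes are left. Hence flooding takes at most $T_f=3\chi(1+\ln(m/\chi))$ rounds. If all nodes flood their labeled vectors, they compute an exact average in this time.

	Suppose that $L_1^*=L_1$. Use $H_*$ and $\ell_i^*$ in \eqref{eq:param} and in the definition of the periods. If $S_b$ contains a node with $\ell_i^*<\ell_i$, then $nb\ge1+\ln(m/\chi)$ and $T_b\ge T_f$. For such a group we average exactly, so that $\lambda_b=0$. For the other groups $M_b\le L_ge^{nb}$ still holds. The proof of Theorem~\ref{th:upper} applies unchanged.

	Suppose that $L_1^*<L_1$. Then $L_1^*=mL_g^*/2$ and $\ell_1^*=1+\ln(m/\chi)$, so
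	\[
		H_*\ge\ell_1^*\sqrt{L_g^*/(2\mu_g)} .
	\]
	Keep $h$ from \eqref{eq:param}. Give node $1$ the period $1$. Give all other nodes the period $b$, the largest power of two not exceeding $\sqrt{L_g/L_g^*}$. As $hb\le1/100$, the left side of \eqref{eq:C1} is at most $72\cdot9h^2(L_g+b^2L_g^*)\le\mu_g$. Consider Algorithm~\ref{alg} with exact averaging everywhere, for which \eqref{eq:C2} is trivial. All its iterates lie in $\cL$, so node $1$ can run it alone. Once in $b$ iterations it floods a query point and collects the gradients of the other nodes, and at the end it floods the output. By Lemma~\ref{lem:rate}, $K=O(\sqrt{\kappa_g}\log(C_0/\eps))$ iterations suffice. The number of rounds is $O(T_fK/b)=O(\chi H_*\log(C_0/\eps))$.\qed
\end{proof}

\begin{corollary}\label{cor}
	Let $m\ge\chi\ge13000$, $L_i\ge2\mu_i$ for all $i$, and $L_g^*\ge\mu_g>0$. As $\eps\to0$, the optimal number of rounds of span methods for these constants is $\Theta(\chi H_*\log(1/\eps))$. If in addition $m\ge\chi^2$, $L_1\le\sum_{i\ge2}L_i$ and $\kappa_g\ge\ell_1^2$, it equals
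	\[
		\Theta\Big(\chi\sqrt{L_{\log}/\mu_g}\,\log(1/\eps)\Big).
	\]
	In this case \eqref{eq:claimed} is attainable if and only if $L_{\log}=O(L_g)$.
\end{corollary}
\begin{proof}
	Combine Theorem~\ref{th:lower} with Proposition~\ref{prop:flood}. For the second part use $H/2\le H_*\le H$ and Lemma~\ref{lem:H}.\qed
\end{proof}

\section{Conclusion}

Under the conditions of Corollary~\ref{cor}, we have found the communication complexity of problem \eqref{eq:problem} over time-varying networks for every profile of local constants, up to an absolute factor. It is attained with the same number of oracle calls as in \cite{source}. For ill-conditioned problems, the logarithm of a node's stiffness matters only in proportion to that node's share of the total smoothness. Our lower bound is restricted to span methods. We also do not know whether the optimal number of rounds can be reached with one vector per round, since Remark~\ref{rem:one} loses an arbitrarily small power of the logarithm.

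\end{document}
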